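\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\DontPrintSemicolon

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Second-order Conditional Gradient Sliding\\ without Face Identification}
\author{Claude}
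\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Second-order Conditional Gradient Sliding} (SOCGS) algorithm of
Carderera and Pokutta is a projection-free Newton method that tolerates errors
in both the Hessian and the subproblem solutions. Their main theorem states
that, over a polytope and under strict complementarity, its primal gap
eventually converges quadratically. We give a short and elementary proof, which
evaluates the stopping test of the inner loop at the optimum. The quadratic
bound turns out to hold from the first iteration, with a smaller constant, and
without strict complementarity or any use of the faces of the feasible region.
Over a polytope, given a constant-factor estimate of the primal gap, it follows
that an $\varepsilon$-optimal solution costs $\cO(\log\log 1/\varepsilon)$
first-order and Hessian oracle calls and $\cO(\log 1/\varepsilon)$ linear
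minimization oracle calls.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{align}
  \min_{\vx\in\cx} f(\vx), \label{eq:problem}
\end{align}
in which $\cx\subset\mathbb{R}^n$ is compact and convex, and $f$ is an
$L$-smooth, $\mu$-strongly convex function whose Hessian is $L_2$-Lipschitz on
$\cx$.

When derivatives of $f$ are expensive and linear minimization over $\cx$ is
cheap, it pays to build a quadratic model of $f$ and spend many
\emph{Conditional Gradient} (CG) steps \citep{fw,lp} on that model. The SOCGS
algorithm of \citet{cp} follows this plan over polytopes. Its central guarantee
is that, from some iteration $K$ onward, each primal gap is at most an explicit
constant times the square of the previous one.

The original proof first establishes quadratic convergence in distance to the
minimizer $\vx^*$. Passing from distance to primal gap leaves the term
$\innp{\nabla f(\vx^*),\vx-\vx^*}$, which can be of first order in
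$\norm{\vx-\vx^*}$. Most of the work goes into showing that this term is
eventually zero. For that purpose strict complementarity is assumed, the face
identification argument of \citet{gm} is extended to a changing sequence of
models, all inner iterates are confined to a small ball, and the active sets are
followed until they lie in the optimal face.

We show that the term does not have to vanish. The test that ends the inner loop
bounds the \emph{sum} of this term and a squared distance to $\vx^*$, and by
smoothness that sum bounds the primal gap.

\subsection{Contributions and related work}

Our contribution is the proof in Section~\ref{sec:local}. It gives the main
theorem of \citet[Section~3.2]{cp} for the unmodified algorithm, with inexact
Hessians and with $K=0$. It involves no projections, no exact subproblem
solutions, no active sets and no convergence theorem for any CG variant. As a
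by-product, Section~\ref{sec:complexity} removes a factor
$\log\log 1/\varepsilon$ and the face identification radius from their oracle
complexity bounds. An exposition of SOCGS is given by \citet{book}, and
\citet{halbey} study faster inner solvers and global convergence for generalized
self-concordant objectives.

The closest later work is that of \citet{tt}, who already obtain quadratic
convergence in primal gap over compact convex sets without strict
complementarity (their Theorems~3.8 and~3.9). Their algorithm is a different
one: it uses exact Hessians, another inner tolerance, and a switch from damped
to full steps. Their local analysis compares the inner output with the exact
minimizer of the model (their Lemma~3.7), and the quadratic bound is asserted
after the switch. Those statements do not contain the theorem proved here, and
they list approximate Hessians as future work. \citet{dn22} give a short proof
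of quadratic convergence in function value for exact, cubically regularized
Newton steps on composite problems, and \citet{dn20} obtain superlinear rates
for inexact steps. The former proof bounds a subgradient at the new point by
the step length, and the step length by the decrease in $f$. The second bound
relies on the regularization, which SOCGS does not have.

The tools below are not new. Using a Frank-Wolfe stopping test as an approximate
variational inequality is the basis of Conditional Gradient Sliding \citep{lz},
and \citet{liu} do the same for Newton subproblems. The change of metric in
Equation~\eqref{eq:metric} is a calculation that \citet[Appendix~C.2]{cp} use
for exact steps, and we carry it out in full. What we add is the observation
that these tools suffice, provided the first-order term is kept on the
left-hand side.

\section{Preliminaries}

We write $h(\vx)=f(\vx)-f(\vx^*)$ for the \emph{primal gap}, $D$ for the
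diameter of $\cx$, $\norm{\cdot}$ for the Euclidean norm, and
$\norm{\vu}_H^2=\innp{\vu,H\vu}$ for a symmetric positive definite matrix $H$.
As in \citet{cp}, the curvature hypotheses are used in the form
$\mu I\preceq\nabla^2f(\vx)\preceq LI$ on $\cx$.\footnote{If $\cx$ is not
full-dimensional and these bounds are known only along $\cx$, restrict $f$ and
its models to the affine hull of $\cx$, keeping the same tolerances
$\varepsilon_k$. Frank-Wolfe gaps do not change, and
Equations~\eqref{eq:order} and~\eqref{eq:tolerance} remain valid, so the proofs
apply as written.} For every $\vx\in\cx$ we have the standard inequalities
\begin{gather}
  \innp{\nabla f(\vx^*),\vx-\vx^*}\geq 0, \qquad
  \frac{\mu}{2}\norm{\vx-\vx^*}^2\leq h(\vx)
  \leq\norm{\nabla f(\vx)}\norm{\vx-\vx^*}, \label{eq:basic}\\
  \norm{\nabla^2f(\vx)(\vx-\vx^*)-\nabla f(\vx)+\nabla f(\vx^*)}
  \leq\frac{L_2}{2}\norm{\vx-\vx^*}^2. \label{eq:taylor}
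\end{gather}
Those in Equation~\eqref{eq:basic} come, in order, from the optimality of
$\vx^*$, strong convexity, and convexity with the Cauchy-Schwarz inequality.
Equation~\eqref{eq:taylor} follows by integrating the Hessian along the segment
from $\vx^*$ to $\vx$.

\subsection{Conditional Gradient steps}

The \emph{Frank-Wolfe gap} of a differentiable function $\varphi$ at
$\vy\in\cx$ is $\max_{\vv\in\cx}\innp{\nabla\varphi(\vy),\vy-\vv}$. One call to
a linear minimization oracle (LMO) computes it.

Over a polytope, the \emph{Away-step Conditional Gradient} (ACG) algorithm
\citep{wolfe} stores its iterate as a convex combination of an \emph{active set}
of vertices. A step moves either toward the vertex returned by the LMO or away
from the active vertex that maximizes $\innp{\nabla\varphi(\vy),\cdot}$, with
exact line search. An away step of maximal length removes a vertex from the
active set and is called a \emph{drop step}. Any other step adds at most one
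vertex. We quote the next result for the global rate and the oracle counts
only. It plays no part in Section~\ref{sec:local}.

\begin{theorem}[Linear convergence of the ACG algorithm]\label{thm:acg}
\textup{\citep[Theorem~1]{lj}}
Let $\cx$ be a polytope with diameter $D>0$ and pyramidal width $\delta$, and
let $\varphi$ be $m$-strongly convex with $\Lambda$-Lipschitz gradient on $\cx$.
No ACG step increases $\varphi$, and each one that is not a drop step multiplies
$\varphi-\min_\cx\varphi$ by at most $1-\frac{m}{4\Lambda}(\delta/D)^2$. If the
initial active set is a single vertex, at most half of the first $k$ steps are
drop steps.
\end{theorem}

\subsection{Variable-Metric models}

At a point $\vx_k\in\cx$, a Hessian oracle $\Omega$ supplies a symmetric
positive definite matrix $H_k$, which defines the model
\begin{align*}
  \hat f_k(\vx)=\innp{\nabla f(\vx_k),\vx-\vx_k}+\frac12\norm{\vx-\vx_k}_{H_k}^2.
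\end{align*}
Let $B_k=\nabla^2f(\vx_k)$ and
$\eta_k=\max\{\lambda_{\max}(H_k^{-1}B_k),\lambda_{\max}(B_k^{-1}H_k)\}\geq1$.
Thus $\eta_k$ is the least number with
$B_k/\eta_k\preceq H_k\preceq\eta_kB_k$. Since inversion reverses the order of
positive definite matrices,
\begin{align}
  H_k\preceq\eta_kB_k,\qquad H_k^{-1}\preceq\eta_kB_k^{-1},\qquad
  I\preceq\frac{\eta_k}{\mu}H_k. \label{eq:order}
\end{align}
We impose the same accuracy requirement as \citet{cp}.

\begin{assumption}[Hessian accuracy]\label{ass:hessian}
For some constant $\omega\geq0$, every answer of the oracle satisfies
$\eta_k-1\leq\omega\norm{\vx_k-\vx^*}^2$.
\end{assumption}

\section{Analysis of the SOCGS Algorithm}

Algorithm~\ref{alg:socgs} restates the method. It has access to a bound $lb$
with $0<lb(\vx)\leq h(\vx)$ for $\vx\neq\vx^*$. We regard a run as finished if
it reaches $\vx^*$, so $\vx_k\neq\vx^*$ and $\nabla f(\vx_k)\neq0$ at every
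iteration that is carried out.

\begin{algorithm}[ht]
\KwIn{A vertex $\vx_0=\vx_0^{\mathrm{ACG}}$ of the polytope $\cx$, obtained with one LMO call}
\For{$k=0,1,2,\dots$}{
Obtain $\vx_{k+1}^{\mathrm{ACG}}$ by one ACG step on $f$ from
$\vx_k^{\mathrm{ACG}}$, with its own active set\;
$H_k\leftarrow\Omega(\vx_k)$, \quad
$\varepsilon_k\leftarrow\left(lb(\vx_k)/\norm{\nabla f(\vx_k)}\right)^4$\;
Starting from $\vx_k$ and its active set, take ACG steps on $\hat f_k$ until the
Frank-Wolfe gap of $\hat f_k$ is below $\varepsilon_k$, and call the result
$\tilde\vx_{k+1}$\;
Let $\vx_{k+1}$ be whichever of $\tilde\vx_{k+1}$ and
$\vx_{k+1}^{\mathrm{ACG}}$ has the smaller value of $f$ (the former in a tie),
and keep its active set\;
}
\caption{The SOCGS algorithm of \citet{cp}}\label{alg:socgs}
\end{algorithm}

\subsection{Global convergence}

The algorithm ensures $f(\vx_k)\leq f(\vx_k^{\mathrm{ACG}})$. As \citet{cp}
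observe, it therefore inherits the rate of Theorem~\ref{thm:acg}:
\begin{align}
  h(\vx_k)\leq(1-\rho)^{k/2}h(\vx_0),\qquad
  \rho=\frac{\mu}{4L}\left(\frac{\delta}{D}\right)^2. \label{eq:global}
\end{align}

\subsection{Local convergence}\label{sec:local}

We use two properties of the inner loop. Taking $\vv=\vx^*$ in its stopping
test gives
\begin{align}
  \innp{\nabla\hat f_k(\tilde\vx_{k+1}),\tilde\vx_{k+1}-\vx^*}\leq\varepsilon_k,
  \label{eq:test}
\end{align}
and $0<lb(\vx_k)\leq h(\vx_k)$ together with Equation~\eqref{eq:basic} gives
\begin{align}
  \varepsilon_k\leq\norm{\vx_k-\vx^*}^4. \label{eq:tolerance}
\end{align}
These control the first-order term and the squared distance at the same time.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:hessian} hold and set
$M_k=8\mu(1+L\omega)+\eta_kL_2^2$. Then Equations~\eqref{eq:test}
and~\eqref{eq:tolerance} imply
\begin{align*}
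  \innp{\nabla f(\vx^*),\tilde\vx_{k+1}-\vx^*}
  +\frac12\norm{\tilde\vx_{k+1}-\vx^*}_{H_k}^2
  \leq\frac{M_k}{8\mu}\norm{\vx_k-\vx^*}^4.
\end{align*}
\end{lemma}

\begin{proof}
We omit the index on $H_k$, $B_k$ and $\eta_k$, and put $\vu=\vx_k-\vx^*$,
$\vd=\tilde\vx_{k+1}-\vx^*$ and $\vg=\nabla f(\vx_k)-\nabla f(\vx^*)$. Then
$\nabla\hat f_k(\tilde\vx_{k+1})=\nabla f(\vx^*)+H\vd-(H\vu-\vg)$, so
Equation~\eqref{eq:test} and Young's inequality give
\begin{align}
  \innp{\nabla f(\vx^*),\vd}+\norm{\vd}_H^2
  \leq\varepsilon_k+\innp{H\vu-\vg,\vd}
  \leq\varepsilon_k+\frac12\norm{H\vu-\vg}_{H^{-1}}^2+\frac12\norm{\vd}_H^2.
  \label{eq:young}
\end{align}
We expand the middle term on the right and replace $H$ by $B$ using
Equation~\eqref{eq:order}:
\begin{equation}
\begin{aligned}
  \norm{H\vu-\vg}_{H^{-1}}^2
  &=\norm{\vu}_H^2+\norm{\vg}_{H^{-1}}^2-2\innp{\vg,\vu}\\
  &\leq\eta\norm{\vu}_B^2+\eta\norm{\vg}_{B^{-1}}^2-2\innp{\vg,\vu}\\
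  &=\eta\norm{B\vu-\vg}_{B^{-1}}^2+2(\eta-1)\innp{\vg,\vu}
  \;\leq\;\left(\frac{\eta L_2^2}{4\mu}+2L\omega\right)\norm{\vu}^4.
\end{aligned}
\label{eq:metric}
\end{equation}
The last inequality uses $B^{-1}\preceq I/\mu$ and Equation~\eqref{eq:taylor}
for the first summand, and $\innp{\vg,\vu}\leq L\norm{\vu}^2$ and
$0\leq\eta-1\leq\omega\norm{\vu}^2$ for the second. Insert
Equations~\eqref{eq:tolerance} and~\eqref{eq:metric} into
Equation~\eqref{eq:young}, and subtract $\frac12\norm{\vd}_H^2$.
\end{proof}

\begin{theorem}[Quadratic bound on the primal gap at every iteration]
\label{thm:main}
Let $f$ be $\mu$-strongly convex and $L$-smooth with $L_2$-Lipschitz Hessian,
and let Assumption~\ref{ass:hessian} hold. Then at every iteration $k\geq0$ of
Algorithm~\ref{alg:socgs},
\begin{align}
  f(\vx_{k+1})-f(\vx^*)
  &\leq\frac{L\eta_k}{2\mu^4}\left(8\mu(1+L\omega)+\eta_kL_2^2\right)
  \left(f(\vx_k)-f(\vx^*)\right)^2 \label{eq:main}\\
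  &\leq\frac{L\eta_k}{2\mu^4}
  \left(\sqrt{8\mu}\,(1+\sqrt{L\omega})+\sqrt{\eta_k}L_2\right)^2
  \left(f(\vx_k)-f(\vx^*)\right)^2. \label{eq:original}
\end{align}
\end{theorem}

\begin{proof}
Let $\vd=\tilde\vx_{k+1}-\vx^*$. We have
\begin{align*}
  h(\vx_{k+1})\leq h(\tilde\vx_{k+1})
  \leq\innp{\nabla f(\vx^*),\vd}+\frac L2\norm{\vd}^2
  \leq\frac{L\eta_k}{\mu}
  \left(\innp{\nabla f(\vx^*),\vd}+\frac12\norm{\vd}_{H_k}^2\right)
  \leq\frac{L\eta_kM_k}{8\mu^2}\norm{\vx_k-\vx^*}^4.
\end{align*}
The first inequality is the choice of $\vx_{k+1}$ and the second is smoothness.
The third uses Equation~\eqref{eq:order}, $L\eta_k/\mu\geq1$ and
$\innp{\nabla f(\vx^*),\vd}\geq0$. The fourth is Lemma~\ref{lem:step}. By
Equation~\eqref{eq:basic} we have $\norm{\vx_k-\vx^*}^4\leq4h(\vx_k)^2/\mu^2$,
which proves Equation~\eqref{eq:main}. Equation~\eqref{eq:original} follows
because $a^2+b^2+c^2\leq(a+b+c)^2$ for $a,b,c\geq0$.
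\end{proof}

Equation~\eqref{eq:original} is the bound that \citet{cp} prove for large $k$
under strict complementarity.

\begin{remark}[Other feasible regions and inner solvers]
The proof needs only that $\tilde\vx_{k+1}\in\cx$ passes the stopping test and
that $\vx_{k+1}\in\cx$ satisfies $f(\vx_{k+1})\leq f(\tilde\vx_{k+1})$.
Theorem~\ref{thm:main} therefore holds over any compact convex set, such as the
spectrahedron, and with any inner solver that is run until the test is met. The
global rate in Equation~\eqref{eq:global} and the oracle counts below are
claimed for polytopes only.
\end{remark}

\begin{remark}[Convergence in distance]
Discarding the nonnegative first term in Lemma~\ref{lem:step} and using
Equation~\eqref{eq:order} gives
$\norm{\tilde\vx_{k+1}-\vx^*}\leq\frac{\sqrt{\eta_kM_k}}{2\mu}\norm{\vx_k-\vx^*}^2$.
This implies the distance estimate from which the original proof starts.
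\end{remark}

\subsection{Complexity analysis}\label{sec:complexity}

Let $\cx$ be a polytope with $D>0$. Assumption~\ref{ass:hessian} gives
$\eta_k\leq\bar\eta=1+\omega D^2$, so Theorem~\ref{thm:main} yields
\begin{align}
  h(\vx_{k+1})\leq C\,h(\vx_k)^2,\qquad
  C=\frac{L\bar\eta}{2\mu^4}\left(8\mu(1+L\omega)+\bar\eta L_2^2\right).
  \label{eq:recursion}
\end{align}
The quadratic phase thus begins as soon as $h(\vx_k)\leq1/(2C)$, wherever the
iterate lies. We write $\log_+t=\max\{0,\log t\}$. The next statement is proved
in Appendix~\ref{app:complexity}, and Table~\ref{tab} compares it with the
earlier bounds.

\begin{corollary}[Oracle complexity]\label{cor:complexity}
Let Assumption~\ref{ass:hessian} hold and let $0<\varepsilon\leq1/(4C)$. The
first index $N$ with $h(\vx_N)\leq\varepsilon$ satisfies
\begin{align*}
  N\leq\left\lceil\frac2\rho\log_+\bigl(2Ch(\vx_0)\bigr)\right\rceil
  +\left\lceil\log_2\log_2\frac1{C\varepsilon}\right\rceil.
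\end{align*}
If moreover $lb(\vx_k)\geq\theta h(\vx_k)$ for all $k$ and a fixed
$\theta\in(0,1]$, the number of LMO calls made to reach $\vx_N$ is at most
\begin{align*}
  \frac{32\bar\eta^2}{\rho}\log\frac1{C\varepsilon}
  +2N\left(1+\frac{8\bar\eta^2}{\rho}\log_+(2\beta C)\right)+(N+1)^2
  =\cO\left(\log\frac1\varepsilon\right),
\end{align*}
where $G=\max_{\vx\in\cx}\norm{\nabla f(\vx)}$ and
$\beta=(G/\theta)\left(2GD^3(L\bar\eta+D^2)\right)^{1/8}$.
\end{corollary}

Each iteration uses one Hessian call and at most two gradients. We follow
\citet{cp}, whose count takes $\theta=1$, in not charging for line searches or
for evaluating $lb$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Analysis} & \textbf{Strict complementarity} &
\textbf{Gradients, Hessians} & \textbf{LMO calls}\\
\midrule
Original & assumed & $\cO(\log\log\frac1\varepsilon)$ &
$\cO(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$\\[3pt]
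Corollary~\ref{cor:complexity} & not assumed & $\cO(\log\log\frac1\varepsilon)$ &
$\cO(\log\frac1\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Oracle calls made by SOCGS on a fixed instance of
Problem~\eqref{eq:problem} over a polytope, as $\varepsilon\to0$.}\label{tab}
\end{table}

\section*{Conclusion}

Quadratic convergence of SOCGS in primal gap is a property of a single step. The
Frank-Wolfe stopping test, read at $\vx^*$, bounds both terms of the smoothness
inequality at $\vx^*$, so the optimal face never has to be identified. The
polytope and the away steps matter only for how soon the primal gap becomes
small and for the cost of passing the test.

\appendix

\section{Proof of the Oracle Bounds}\label{app:complexity}

We prove Corollary~\ref{cor:complexity}, writing $h_k=h(\vx_k)$. The count for a
single inner loop follows \citet[Appendix~D.2]{cp} and
\citet[Proposition~2.2]{tt}; the latter also accounts for the inherited active
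set. The factor $\log\log1/\varepsilon$ is saved by summing these counts as a
geometric series.

\paragraph{Inner steps.}
Let $n_k$ and $p_k$ be the numbers of non-drop and drop steps in the inner loop
of iteration $k$. The model $\hat f_k$ is $\mu/\bar\eta$-strongly convex and
$L\bar\eta$-smooth, so Theorem~\ref{thm:acg} applies to it with rate
$\hat\rho=\rho/\bar\eta^2$. Its initial primal gap is at most $GD$, since
$\hat f_k(\vx_k)=0$ and $\hat f_k\geq-GD$ on $\cx$.

Put $\gamma=\varepsilon_k/(D^2(L\bar\eta+D^2))$, which is at most $1$ by
Equation~\eqref{eq:tolerance}. At a point that fails the stopping test, a step
of size $\gamma$ toward the LMO vertex would lower $\hat f_k$ by at least
$\gamma\varepsilon_k-\gamma^2L\bar\eta D^2/2\geq\gamma\varepsilon_k/2$. Hence
the loop can continue after $j$ non-drop steps only if
$GDe^{-\hat\rho j}\geq\gamma\varepsilon_k/2$, and so
\begin{align}
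  n_k\leq1+\frac1{\hat\rho}\log_+\frac{2GD^3(L\bar\eta+D^2)}{\varepsilon_k^2}.
  \label{eq:inner}
\end{align}
If $\cs_k$ is the active set of $\vx_k$, then $p_k\leq|\cs_k|+n_k$. In
particular, every inner loop terminates.

\paragraph{Outer iterations.}
Let $T\leq N$ be the first index with $Ch_T\leq1/2$. Equation~\eqref{eq:global}
gives $T\leq\lceil(2/\rho)\log_+(2Ch_0)\rceil$, and
Equation~\eqref{eq:recursion} gives $Ch_{T+j}\leq2^{-2^j}$ for $j\geq0$. This
proves the bound on $N$.

\paragraph{Total number of non-drop steps.}
Suppose that $lb(\vx_k)\geq\theta h_k$. Then
$\varepsilon_k\geq(\theta h_k/G)^4$, and Equation~\eqref{eq:inner} gives
\begin{align*}
  n_k\leq1+\frac8{\hat\rho}\log_+\frac{\beta}{h_k}
  \leq1+\frac8{\hat\rho}\log_+(2\beta C)+\frac8{\hat\rho}\log_+\frac1{2Ch_k}.
\end{align*}
The last logarithm is zero for $k<T$. For $T\leq k<N$ it is at most
$\ell_k=\log(1/(Ch_k))$. In this range
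$0<\ell_k<\log(1/(C\varepsilon))$, and by Equation~\eqref{eq:recursion} the
numbers $\ell_k$ at least double from one index to the next. Their sum is
therefore at most $2\log(1/(C\varepsilon))$, and
\begin{align}
  \sum_{k<N}n_k\leq N\left(1+\frac8{\hat\rho}\log_+(2\beta C)\right)
  +\frac{16}{\hat\rho}\log\frac1{C\varepsilon}. \label{eq:sum}
\end{align}

\paragraph{Total number of LMO calls.}
The active set of $\tilde\vx_{k+1}$ has between $1$ and $|\cs_k|+n_k-p_k$
elements, and that of $\vx_{k+1}^{\mathrm{ACG}}$ has at most $k+2$. Whichever
point is selected,
\begin{align*}
  |\cs_{k+1}|\leq|\cs_k|+n_k-p_k+(k+1).
\end{align*}
Summing over $k<N$ and using $|\cs_N|\geq1=|\cs_0|$ gives
$\sum_{k<N}p_k\leq\sum_{k<N}n_k+N^2$. Iteration $k$ makes $n_k+p_k+2$ LMO calls:
one for each inner step, shared with the test that precedes it, one for the
final test, and one for the step on $f$. With the call that produces $\vx_0$,
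the total is at most $2\sum_{k<N}n_k+(N+1)^2$. Equation~\eqref{eq:sum} now gives
the stated bound. It is $\cO(\log1/\varepsilon)$ because
$N=\cO(\log\log1/\varepsilon)$. \qed

\end{document}
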